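\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stability of optimal transportation\\ for nondegenerate subtwisted costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subtwist condition guarantees that an optimal transportation plan is unique even when it is not induced by a map. This article gives a quantitative form of that theorem, with a universal exponent.

Suppose the cost is $C^4$ and satisfies a nondegenerate version of the subtwist condition, the marginals are supported in fixed compact sets, and the source has bounded density. We show that every coupling whose cost exceeds the minimum by $\eps$ lies within $C\eps^{1/4}$ of the optimal plan in the Wasserstein distance $W_1$, uniformly over all targets. Consequently, moving the marginals by $\delta$ in $W_1$ moves the optimal plan by at most $C\delta^{1/4}$. The result covers the quadratic cost from a smooth, positively curved convex hypersurface to its ambient space. The exponent $1/4$ is the best possible for the class: in the first estimate on every such hypersurface, and in the second on round spheres of dimension at least two.
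\end{abstract}

\section{Introduction}

If a linear function has only one minimizer among the doubly stochastic matrices of a given size, then it grows at least linearly with the distance from that matrix. For measures, compactness still forces nearly optimal couplings to approach a unique minimizer, but it provides no rate. A rate is what one needs when the marginals are sampled or discretized, or when the minimum is computed only approximately.

Let $\mu$ and $\nu$ be compactly supported probability measures on manifolds $X$ and $Y$, and let $\Gamma(\mu,\nu)$ be the set of their couplings. Given a cost $c(x,y)$, the {\em deficit} of $\bar\gamma\in\Gamma(\mu,\nu)$ is
$$
\eps(\bar\gamma)=\int c\,d\bar\gamma-\min_{\gamma\in\Gamma(\mu,\nu)}\int c\,d\gamma .
$$
The cost is {\em twisted} if $c(\cdot,y)-c(\cdot,y')$ has no critical points for $y\ne y'$. It is {\em subtwisted} if the only critical points allowed are one global minimum and one global maximum. A smooth cost on a closed manifold is never twisted, but on a sphere it can be subtwisted. For absolutely continuous $\mu$, Chiappori, McCann and Nesheim \cite{CMN} and Ahmad, Kim and McCann \cite{AKM} proved that a subtwisted cost has a unique minimizer. It lies on a numbered limb system with two limbs, in the sense of Hestir and Williams \cite{HW}. The model case, due to Gangbo and McCann \cite{GM}, is the cost $|x-y|^2/2$ with $\mu$ on the boundary of a strictly convex body.

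For twisted costs there is an extensive theory of stability. Gigli \cite{Gigli}, Li and Nochetto \cite{LN}, and Gallou\"et, M\'erigot and Thibert \cite{GMT} obtained estimates near a regular optimal map. For the quadratic cost, estimates with arbitrary targets were found by Berman \cite{Berman}, Delalande and M\'erigot \cite{DM}, and Letrouit and M\'erigot \cite{LM}. See \cite{OpenAI} for a sharp exponent for maps, and Ford \cite{Ford} for recent work on stability and coercivity of plans. Under the twist condition, the destination of $x$ is determined by the gradient of a potential at $x$.

This is no longer so for subtwisted costs, and we know of no earlier rate under that hypothesis. Optimal maps need not exist, and when they do they can be unstable. For the quadratic cost on the unit sphere, every map $x\mapsto\Lambda(x)x$ with $\Lambda>0$ is optimal. If $\Lambda$ alternates between $1$ and $2$ on a fine checkerboard, exchanging the two values barely changes the target, yet changes the map by $1$ everywhere. We therefore compare plans, using the Wasserstein distance $W_1$ on $X\times Y$.

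Our main result, Theorem \ref{main}, is the inequality
\begin{equation}\label{intro}
W_1(\gamma,\bar\gamma)\le C\,\eps(\bar\gamma)^{1/4}\qquad\mbox{for all }\bar\gamma\in\Gamma(\mu,\nu),
\end{equation}
where $\gamma$ is the minimizer. We assume that $\mu$ has bounded density and that $c$ is $C^4$ and subtwisted, with nondegenerate critical points also in the limit $y'\to y$ (Definition \ref{def}). The constant depends only on $c$, the density bound, and compact sets containing the supports. No regularity of $\nu$, of $\gamma$, or of the potentials is required. H\"older dependence of $\gamma$ on both marginals follows. Two examples for the quadratic cost show that the exponent cannot be improved within this class, whereas nondegenerate twisted costs allow the exponent $1/2$.

The uniqueness proof in \cite{AKM} first removes the targets served by a single source, and then finds the remaining mass on a graph. For a nearly optimal plan these two limbs blur together. There can be long chains of targets, each served by a small set of sources, and a direct estimate loses a constant factor at every link. The main work, in Section \ref{chains}, is to show that these errors add up instead of multiplying.

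\section{Small deficit forces nearly equal gradients}

We begin with notation, and with the only step that uses the density of $\mu$.

Throughout, $X$ and $Y$ are connected smooth Riemannian manifolds without boundary, $n=\dim X\ge1$, and $c\in C^4(X\times Y)$. Distances are denoted by $d$, and $X\times Y$ carries the sum of the two distances. We fix compact sets $X_0\subset X$ and $Y_0\subset Y$, and probability measures $\mu\le M\,{\rm vol}$ on $X_0$ and $\nu$ on $Y_0$. Constants $C$ may change from line to line. They depend only on $c$, $X_0$, $Y_0$, the metrics, and $M$.

Let $\gamma$ be a minimizer. By Kantorovich duality \cite[Theorem 5.10]{Villani}, there is a continuous function $v$ on $Y_0$ such that, with $u(x)=\min_{y\in Y_0}[c(x,y)-v(y)]$, the slack
$$
D(x,y)=c(x,y)-u(x)-v(y)\ge0
$$
vanishes $\gamma$-almost everywhere. Thus $\eps(\bar\gamma)=\int D\,d\bar\gamma$. The functions $P_y=v(y)-c(\cdot,y)$ satisfy
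\begin{equation}\label{contact}
P_y(x)-P_{y'}(x)=D(x,y')-D(x,y)\ge-D(x,y).
\end{equation}

A {\em chain} is any sequence $x_1,y_1,x_2,\dots,y_k,x_{k+1}$ with $x_i\in X_0$ and $y_i\in Y_0$. Its errors are
$$
D_i=D(x_i,y_i)+D(x_{i+1},y_i),\qquad
e_i=|\nabla_xc(x_i,y_i)-\nabla_xc(x_i,y_{i-1})| ,
$$
the latter for $2\le i\le k$. Chains whose gradients match exactly were used by McCann and Rifford \cite{MR} to study uniqueness.

Given $\bar\gamma\in\Gamma(\mu,\nu)$, form a random chain as follows. Draw $x_1$ from $\mu$. Then draw $y_i$ from the conditional law of $\gamma$ given $x_i$, and $x_{i+1}$ from the conditional law of $\bar\gamma$ given $y_i$. Each pair $(x_i,y_i)$ has law $\gamma$ and each pair $(x_{i+1},y_i)$ has law $\bar\gamma$. So for continuous $\varphi$,
\begin{equation}\label{average}
\int\varphi\,d(\gamma-\bar\gamma)=\frac1k\,\E\sum_{i=1}^k\big[\varphi(x_i,y_i)-\varphi(x_{i+1},y_i)\big].
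\end{equation}

The next lemma is a version of the known principle that a semiconcave function has small second differences on average; compare \cite{CDM}.

\begin{lemma}[Average errors along a chain]\label{errors}
With $\eps=\eps(\bar\gamma)$, the random chain satisfies $\E D_i=\eps$ and $\E e_i\le C\sqrt\eps$.
\end{lemma}

\begin{proof}
The first claim is immediate. Take finitely many smooth functions $\chi\ge0$, each compactly supported in a chart, whose sum is $1$ on $X_0$. Let $\xi$ be a coordinate vector and let $h>0$ be small. For $x$ in the support of $\chi$ and $y\in Y_0$,
$$
u(x\pm h\xi)\le u(x)+D(x,y)\pm h\,\partial_\xi c(x,y)+Ch^2 .
$$
Using opposite signs for $y$ and $y'$ gives
$$
h\,|\partial_\xi c(x,y)-\partial_\xi c(x,y')|\le D(x,y)+D(x,y')+H(x),
$$
where $H(x)=2u(x)-u(x+h\xi)-u(x-h\xi)+2Ch^2$. Choosing $y=y'$ with $D(x,y)=0$ shows that $H\ge0$. The local Lipschitz constants of $u$ are controlled by $c$, so moving the second difference onto $\chi$ yields
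$$
\int\chi H\,d\mu\le C\int\chi H\,dx\le Ch^2.
$$
Summing over $\xi$ and $\chi$, we find $\E e_i\le C(\eps/h+h)$. Since $\eps\le C$, we may take $h$ to be a small multiple of $\sqrt\eps$, or let $h\to0$ if $\eps=0$.
\end{proof}

If the cost is twisted in the quantitative sense $d(y_{i-1},y_i)\le Ce_i$, the lemma already gives $W_1(\gamma,\bar\gamma)\le C\sqrt\eps$. The next section supplies a substitute for that inequality.

\section{Subtwisted costs and alternating chains}\label{chains}

In this section we estimate the sum in (\ref{average}) for each individual chain. Measures play no role.

\begin{definition}[Nondegenerate subtwist]\label{def}
Consider the functions on $X$ given by
$$
c(\cdot,y)-c(\cdot,y')\quad(y\ne y'),\qquad\quad d_yc(\cdot,y)\eta\quad(0\ne\eta\in T_yY).
$$
The cost satisfies the \emph{nondegenerate subtwist condition} if every critical point of each of these functions is a strict global minimum or a strict global maximum, and has definite Hessian.
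\end{definition}

For example, let $X\subset\R^{n+1}$ be a smooth closed convex hypersurface with positive principal curvatures, let $Y=\R^{n+1}$, and let $c=|x-y|^2/2$. The functions above are restrictions of nonconstant affine functions, so the condition holds. It persists when $Y$ is replaced by a submanifold, which covers the cost $1-\cos(\theta-\phi)$ of the circular lake in \cite{AKM}.

We assume the condition from now on. Its first consequence is that, locally in $X$, targets can be assigned heights so that higher targets have more concave functions $P_y$.

\begin{lemma}[Heights and Hessians]\label{heights}
Every point of $X_0$ is the center of a coordinate ball $V$ with the following property. There are a Lipschitz \emph{height} $\lambda:Y_0\to\R$ and a Lipschitz map $G$ from $V\times Y_0\times Y_0$ to symmetric matrices, with $G(x,y,y')=G(x,y',y)$ and $C^{-1}I\le G\le CI$, such that if
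$$
\Delta=P_y-P_{y'},\qquad a=\lambda(y)-\lambda(y')\ge0,
$$
then for all $x\in V$ and $x'\in X_0$,
\begin{eqnarray}
d(y,y')&\le&C\big(a+|\nabla\Delta(x)|\big),\label{Ha}\\
|\nabla^2\Delta(x)+aG(x,y,y')|&\le&C|\nabla\Delta(x)|,\label{Hb}\\
\Delta(x')-\Delta(x)&\le&C|\nabla\Delta(x)|\,d(x,x')-C^{-1}d(y,y')\,d(x,x')^2.\label{Hc}
\end{eqnarray}
Derivatives are taken in the coordinates of $V$.
\end{lemma}

\begin{proof}
For $y\ne y'$ in $Y_0$ put $g=[c(\cdot,y)-c(\cdot,y')]/d(y,y')$, so that $\Delta+d(y,y')g$ is constant. The closure of this family in $C^3_{\rm loc}(X)$ is compact, and its additional members have the form $d_yc(\cdot,y)\eta$ with $|\eta|=1$. Take a chart centered at the given point. By compactness and Definition \ref{def}, there are $\delta>0$ and a small open ball $V$ about the origin such that each member satisfies one of
$$
|\nabla g|\ge\delta,\qquad\nabla^2g\ge\delta I,\qquad\nabla^2g\le-\delta I
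$$
throughout $4V$. Set $\lambda(y)=\tr\nabla_x^2c(0,y)$, so that $a=d(y,y')\tr\nabla^2g(0)$.

Fix a sufficiently small $\delta'\in(0,\delta)$. If $|\nabla g(x)|\ge\delta'$, all three inequalities follow from the uniform bounds on $g$, for any bounded $G$. Suppose $|\nabla g(x)|<\delta'$. Since $a\ge0$, we have $\nabla^2g\ge\delta I$ on $4V$. This gives (\ref{Ha}), and also (\ref{Hc}) for $x'\in4V$. It provides a critical point $\hat x\in2V$ with $|\hat x-x|\le C|\nabla g(x)|$, which must be a strict global minimum. By compactness, $g(x')-g(\hat x)\ge1/C$ for $x'\in X_0\setminus4V$. Since $g(x)-g(\hat x)\le C|\nabla g(x)|$, inequality (\ref{Hc}) holds for these $x'$ too.

It remains to construct $G$. On the set $T$ of triples $(x,y,y')$ with $x\in2V$, $y\ne y'$ and $\nabla g(x)=0$, define
$$
G=\nabla^2g(x)\big/\tr\nabla^2g(0).
$$
This matrix lies between $C^{-1}I$ and $CI$, and it is unchanged when $g$ is multiplied by a nonzero number. It is Lipschitz on $T$ away from the diagonal $y=y'$. Near the diagonal, use coordinates on $Y$ to write
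$$
c(x,y)-c(x,y')=B(x,y,y')\cdot(y-y'),\qquad B\in C^3 .
$$
On $T$, the unit vector $\eta$ along $y-y'$ lies in the kernel of $\nabla_xB$. When $y=y'$ this kernel has dimension at most one. Otherwise we could join some $\eta$ to $-\eta$ through nonzero kernel vectors, and the Hessian of $d_yc(\cdot,y)\eta$ at $x$ would change sign while remaining definite. So at triples of $T$ near the diagonal, $\nabla_xB$ is uniformly bounded below on $\eta^\perp$. The vectors $\eta$ of two nearby triples therefore agree, up to sign, to within $C$ times the distance between the triples. Hence $G$ is Lipschitz on all of $T$.

Extend the entries of $G$ as Lipschitz functions, symmetrize in $y,y'$, and project onto the convex set $\{C^{-1}I\le G\le CI\}$. The function $\nabla^2g-(\tr\nabla^2g(0))\,G(\cdot,y,y')$ is Lipschitz and vanishes at $\hat x$. This proves (\ref{Hb}).
\end{proof}

Choose finitely many such balls $V$ whose concentric halves cover $X_0$. Let $r>0$ be a small scale. Fix $L\ge1$ so that, in each $V$, points at distance at most $4r$ have coordinate distance at most $Lr$. In the next two lemmas, $U_0\subset U\subset V$ are closed coordinate balls of radii $Lr$ and $2Lr$ with the same center $x_*$. To a pair $y,y'$ we attach the norm
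$$
\|p\|^2=p\cdot G(x_*,y,y')^{-1}p .
$$
If $\Delta$ were quadratic with Hessian $-aG$, then $\|\nabla\Delta\|^2+2a\Delta$ would be constant. This is the classical Lorentzian form on the space of spheres. Our use of it to shorten chains was suggested by the geometry of convex domains in Minkowski space \cite{Bonsante}, though no result of that theory is needed.

\begin{lemma}[An almost conserved quantity]\label{conserved}
Let $\Delta$ and $a\ge0$ be as in Lemma \ref{heights}. If $r$ is small enough, then for all $x,x'\in U$,
\begin{eqnarray}
a|x-x'|&\le&C\big(|\nabla\Delta(x)|+|\nabla\Delta(x')|\big),\label{two}\\
(1-Cr)\|\nabla\Delta(x')\|^2+2a\Delta(x')&\le&(1+Cr)\|\nabla\Delta(x)\|^2+2a\Delta(x).\label{transfer}
\end{eqnarray}
\end{lemma}

\begin{proof}
Write $G=G(x_*,y,y')$ and $\xi=x'-x$, and let $m$ be the maximum of $|\nabla\Delta|$ on the segment from $x$ to $x'$. On this segment (\ref{Hb}) gives $|\nabla^2\Delta+aG|\le C(m+ra)$. Hence
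$$
|\nabla\Delta(x+t\xi)-\nabla\Delta(x)+taG\xi|\le Cr(m+a|\xi|)\qquad(0\le t\le1).
$$
Use this first with $t=1$ and then with all $t$, absorbing the right side. It follows that $m+a|\xi|\le C(|\nabla\Delta(x)|+|\nabla\Delta(x')|)$, which includes (\ref{two}). The derivative of $\|\nabla\Delta\|^2+2a\Delta$ with respect to $t$ is
$$
2G^{-1}\nabla\Delta\cdot(\nabla^2\Delta+aG)\xi\le Crm\,(m+a|\xi|).
$$
Integrating gives (\ref{transfer}).
\end{proof}

Now fix a chain and put
$$
s_i=r^2+e_i+\sqrt{D_{i-1}}+\sqrt{D_i}.
$$
The {\em weight} of a portion $y_p,\dots,y_q$ of the chain is $S=\sum_{p<i\le q}s_i$. The essential feature of the next lemma is that its constant does not depend on $q-p$.

\begin{lemma}[Errors add above the lowest target]\label{lowest}
There is $c_0>0$ such that the following holds for small $r$. Suppose $y_p,\dots,y_q$ has weight $S\le c_0r$, and $x_{p+1},\dots,x_q\in U_0$. Let $z$ be a target of least height among $y_p,\dots,y_q$. If $p\le i\le q$ and $x\in U_0$ satisfy $D(x,y_i)\le D_i$, then
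$$
|\nabla(P_{y_i}-P_z)(x)|\le CS,\qquad (P_{y_i}-P_z)(x)\le CrS .
$$
\end{lemma}

\begin{proof}
We may assume $y_i\ne z$. Keep only the list of targets running from $z$ to $y_i$, reversed if necessary. Each member $y_j$ has a {\em contact point} in $U_0$, where $D(\cdot,y_j)\le D_j$. For the last member we choose $x$. By (\ref{contact}), at its contact point $P_{y_j}$ is at least $P_y-D_j$ for every $y\in Y_0$.

\medskip\noindent{\em Step 1: deleting peaks.}
A {\em link} is a pair of neighbors in the list, with its function $\Delta$, its height difference $a\ge0$, and its norm. Call $w$ a {\em bound} for the link if $\|\nabla\Delta\|^2+2a\Delta_+\le w^2$ at some point of $U$. By (\ref{transfer}), this implies
\begin{equation}\label{bound}
(1-Cr)\|\nabla\Delta\|^2+2a\Delta\le(1+Cr)w^2\qquad\mbox{on all of }U.
\end{equation}
Evaluation at $x_j$ shows that $Cs_j$ is a bound for the original link $y_{j-1},y_j$.

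Suppose an interior member $y=y_j$ of the current list is at least as high as both its neighbors $y^1$ and $y^2$. For $\iota=1,2$, let the link $\Delta_\iota=P_y-P_{y^\iota}$ have height difference $a_\iota$, norm $\|\cdot\|_\iota$, and bound $w_\iota\le r$. Choose the labels so that $a_1\ge a_2$. At the contact point of $y$ we have $\Delta_\iota\ge-D_j$, so (\ref{bound}) gives there
$$
\big(\|\nabla\Delta_\iota\|_\iota^2+2a_\iota(\Delta_\iota)_+\big)^{1/2}\le(1+Cr)w_\iota+C\sqrt{D_j}\le Cr .
$$
In particular $d(y,y^\iota)\le C(a_\iota+r)$, by (\ref{Ha}).

Delete $y$. The new link has function $\Delta=\Delta_1-\Delta_2$ and height difference $a=a_1-a_2$. At the same contact point $a\Delta_+\le a_1(\Delta_1)_++CD_j$. Therefore, in the norm of the new link,
$$
\big(\|\nabla\Delta\|^2+2a\Delta_+\big)^{1/2}\le
\big(\|\nabla\Delta_1\|^2+2a_1(\Delta_1)_+\big)^{1/2}+\|\nabla\Delta_2\|+C\sqrt{D_j}.
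$$
Since $G$ is Lipschitz and symmetric in the two targets,
$$
\|\cdot\|\le e^{Cd(y,y^2)}\|\cdot\|_1,\qquad\|\cdot\|\le e^{Cd(y,y^1)}\|\cdot\|_2 .
$$
So for a fixed constant $K$, the new link has the bound
$$
w=(1+Cr)\big(e^{Ka_2}w_1+e^{Ka_1}w_2\big)+C\sqrt{D_j}.
$$

The exponential losses are paid for by the drop in height. Let $\mathcal W$ be the sum over all links of $w\,e^{K(\lambda+\lambda')}$, where $\lambda$ and $\lambda'$ are the heights of the two ends. For the new link, $\lambda+\lambda'$ is smaller by $a_2$ than for the first old link, and smaller by $a_1$ than for the second. Thus the deletion replaces $\mathcal W$ by at most $(1+Cr)\mathcal W+C\sqrt{D_j}$.

Each member is deleted at most once, and there are at most $S/r^2\le1/r$ deletions. The heights are bounded, so the sum of the bounds never exceeds $CS$, with $C$ independent of $c_0$. Choosing $c_0$ small ensures that $w_\iota\le r$ at every stage.

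\medskip\noindent{\em Step 2: grouping the remaining links.}
The first member is lowest, so when no further deletion is possible the heights are nondecreasing along the list. For the rest of this proof, renumber the members $0,\dots,l$. Denote their functions, heights, errors and contact points by $P_j$, $\lambda_j$, $D_j$ and $\xi_j$, so that $\xi_l=x$. Put $\Delta_j=P_j-P_{j-1}$ and $a_j=\lambda_j-\lambda_{j-1}$. Enlarge the bounds $w_j>0$ so that $w_j^2\ge D_{j-1}+D_j$; their sum is still at most $CS$. On $U$ we have
\begin{equation}\label{links}
|\nabla\Delta_j|\le C(w_j+ra_j),\qquad a_j\Delta_j\le Cw_j^2,\qquad
\Delta_j\le w_j^2+Cw_j|\cdot-\,\xi_{j-1}| .
\end{equation}
The first inequality holds because $|\nabla\Delta_j|\le Cw_j$ at one point, and then $|\nabla^2\Delta_j|\le C(a_j+w_j)$ by (\ref{Ha}). The second follows from (\ref{bound}). For the third, (\ref{bound}) makes $(\Delta_j)_+$ a $Cw_j$-Lipschitz function, and $\Delta_j(\xi_{j-1})\le D_{j-1}$. Summing the third inequality gives $(P_l-P_0)(x)\le CrS$, which is one of the two claims.

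Set $\sigma_j=w_1+\dots+w_j$, with $\sigma_0=0$, and let $j_0$ maximize $\sigma_j-r\lambda_j$. Then $r(\lambda_{j_0}-\lambda_0)\le\sigma_{j_0}$, so (\ref{links}) yields
\begin{equation}\label{initial}
|\nabla(P_{j_0}-P_0)(x)|\le CS .
\end{equation}
As long as $j_\beta<l$, define
$$
\rho_\beta=\max_{j>j_\beta}\frac{\sigma_j-\sigma_{j_\beta}}{\lambda_j-\lambda_{j_\beta}}
$$
and let $j_{\beta+1}$ attain the maximum. By the maximality of the preceding choice, the denominators are positive and $r\ge\rho_0\ge\rho_1\ge\dots>0$.

\medskip\noindent{\em Step 3: estimating one group.}
Fix $\beta$ and write $\rho=\rho_\beta$. For $j_\beta\le j\le j_{\beta+1}$ set
$$
F_j=P_j-P_{j_\beta},\qquad\alpha_j=\lambda_j-\lambda_{j_\beta},\qquad A_j=\max_UF_j .
$$
Since $\sigma_j-\sigma_{j_\beta}\le\rho\alpha_j$, (\ref{links}) gives $|\nabla F_j|\le Cr\alpha_j$ on $U$. For small $r$, (\ref{Hb}) then implies
\begin{equation}\label{concave}
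-C\alpha_jI\le\nabla^2F_j\le-C^{-1}\alpha_jI\qquad\mbox{on }U.
\end{equation}
Let $R\ge\rho$ be the least number such that $A_j\le\alpha_jR^2$ throughout the group. We claim that
\begin{equation}\label{recursion}
A_j\le A_{j-1}+Cw_jR\qquad(j_\beta<j\le j_{\beta+1}).
\end{equation}
Note that $w_j\le\rho\alpha_j$, so that $w_j^2\le Cw_j^2/\alpha_j\le Cw_jR$. If $a_j\ge\alpha_j/2$, the claim follows from the second inequality in (\ref{links}). Otherwise $\alpha_{j-1}\ge\alpha_j/2$. Let $\zeta$ maximize $F_{j-1}$ on $U$. By (\ref{concave}),
$$
F_{j-1}\le A_{j-1}-C^{-1}\alpha_j|\cdot-\,\zeta|^2\qquad\mbox{on }U .
$$
Since $F_{j-1}(\xi_{j-1})\ge-w_j^2\ge-C\alpha_jR^2$, we get $|\xi_{j-1}-\zeta|\le CR$. Adding the third inequality in (\ref{links}) gives
$$
F_j\le A_{j-1}+Cw_jR+Cw_j|\cdot-\,\zeta|-C^{-1}\alpha_j|\cdot-\,\zeta|^2\le A_{j-1}+Cw_jR ,
$$
which proves (\ref{recursion}). Summing it gives $A_j\le C\rho\alpha_jR$, and hence $R\le C\rho$.

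Let $F^\beta$, $\alpha$ and $A$ denote $F_j$, $\alpha_j$ and $A_j$ at $j=j_{\beta+1}$. The bounds in the group sum to $\omega_\beta=\rho\alpha$, and we have shown $A\le C\rho\,\omega_\beta$. For a large fixed $C_1$, the point $x+\nabla F^\beta(x)/(C_1\alpha)$ lies in $U$. Evaluating $F^\beta$ there and using (\ref{concave}) gives $|\nabla F^\beta(x)|^2\le2C_1\alpha\,(A-F^\beta(x))$. Therefore
\begin{equation}\label{group}
|\nabla F^\beta(x)|\le\omega_\beta+\frac{|\nabla F^\beta(x)|^2}{\omega_\beta}\le C\omega_\beta-2C_1\frac{F^\beta(x)}{\rho_\beta},
\end{equation}
with the same $C_1$ for every group.

\medskip\noindent{\em Step 4: summing over groups.}
If $j_0=l$, then (\ref{initial}) finishes the proof. Otherwise, since $x$ is the contact point of the last member, every tail satisfies
$$
\sum_{\beta'\ge\beta}F^{\beta'}(x)=(P_l-P_{j_\beta})(x)\ge-w_l^2 .
$$
The numbers $1/\rho_\beta$ are positive and nondecreasing, and the last is at most $C/w_l$. Summation by parts gives $\sum_\beta F^\beta(x)/\rho_\beta\ge-Cw_l$. Adding (\ref{group}) over all groups to (\ref{initial}), we obtain $|\nabla(P_l-P_0)(x)|\le CS$.
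\end{proof}

Call an index $i$ {\em long} if $d(x_i,x_{i+1})\ge r$. Targets with long indices play the role of the first limb of \cite{AKM}, and the others that of the second.

\begin{lemma}[Successive long targets are close]\label{long}
For small $r$, if $p<q$ are successive long indices and $S$ is the weight of $y_p,\dots,y_q$, then $d(y_p,y_q)\le CS/r$.
\end{lemma}

\begin{proof}
Since $Y_0$ is bounded, we may assume $S\le c_0r$. Then $q-p\le c_0/r$, so $x_{p+1},\dots,x_q$ lie within distance $c_0$ of $x_{p+1}$. After decreasing $c_0$, we may work in a single ball $V$, with a single height function.

Put $i_0=p+1$. Given $i_\beta$, let $i_{\beta+1}$ be the first index $i\in(i_\beta,q]$ with $d(x_i,x_{i_\beta})\ge r$. The process stops at some $i_N\le q$. It divides the targets into the consecutive pieces
$$
\{y_p\},\qquad\{y_i\mid i_\beta\le i<i_{\beta+1}\}\quad(0\le\beta<N),\qquad\{y_i\mid i_N\le i\le q\}.
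$$
Represent the first piece by $y_p$, the last by $y_q$, and each middle piece by one of its lowest targets.

Consider the union of two consecutive pieces. Let $S'$ be its weight and $z$ a lowest target in it. Those of the points $x_{p+1},\dots,x_q$ that adjoin its targets lie within distance $4r$ of the first of them, hence in one ball $U_0$. We claim that the representative $y$ of either piece satisfies $d(y,z)\le CS'/r$. Put $\Delta=P_y-P_z$.

For a middle piece, apply Lemma \ref{lowest} both to that piece and to the union, and subtract. This gives $|\nabla\Delta|\le CS'$ at $x_{i_\beta}$ and at $x_{i_{\beta+1}}$. These points are at least $r$ apart, so (\ref{two}) and (\ref{Ha}) prove the claim.

For $y=y_q$, Lemma \ref{lowest} gives $|\nabla\Delta(x_q)|\le CS'$ and $\Delta(x_q)\le CrS'$. Also $\Delta(x_{q+1})\ge-D_q\ge-rS'$. With $t=d(x_q,x_{q+1})\ge r$, inequality (\ref{Hc}) yields
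$$
d(y,z)\,t^2\le CS't+CrS',
$$
and the claim follows. The case $y=y_p$ is the same, with $x_{p+1},x_p$ in place of $x_q,x_{q+1}$.

Thus consecutive representatives are within $CS'/r$ of each other. The weights $S'$ sum to at most $2S$, which proves the lemma.
\end{proof}

\begin{corollary}[The chain inequality]\label{chain}
There is $r_0>0$ such that for $0<r\le r_0$, every chain and every $1$-Lipschitz function $\varphi$ on $X_0\times Y_0$ satisfy
$$
\sum_{i=1}^k\big[\varphi(x_i,y_i)-\varphi(x_{i+1},y_i)\big]\le C+\frac Cr\sum_{i=2}^ks_i .
$$
\end{corollary}

\begin{proof}
Since $s_i\ge r^2$, the right side dominates $2kr$. If no index is long, the left side is at most $kr$. Otherwise let $\hat y_i$ be the target at the last long index not exceeding $i$, or at the first long index if there is no such index. Replacing each $y_i$ by $\hat y_i$ changes the left side by at most $2kr$. The new sum equals
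$$
\varphi(x_1,\hat y_1)-\varphi(x_{k+1},\hat y_k)+\sum_{i=2}^k\big[\varphi(x_i,\hat y_i)-\varphi(x_i,\hat y_{i-1})\big].
$$
This is at most $C+\sum_{i\ge2}d(\hat y_i,\hat y_{i-1})$, and Lemma \ref{long} applies to each nonzero term.
\end{proof}

\section{Stability of optimal transportation}

We now combine the two preceding sections.

\begin{theorem}[Stability of optimal transport for subtwisted costs]\label{main}
Let $X$ and $Y$ be connected smooth Riemannian manifolds without boundary, and let $X_0\subset X$ and $Y_0\subset Y$ be compact. Suppose $c\in C^4(X\times Y)$ satisfies the nondegenerate subtwist condition. For each $M$ there is a constant $C$ such that, for all probability measures $\mu\le M\,{\rm vol}$ on $X_0$ and $\nu$ on $Y_0$, the optimal plan $\gamma\in\Gamma(\mu,\nu)$ is unique and
\begin{equation}\label{coercive}
W_1(\gamma,\bar\gamma)\le C\,\eps(\bar\gamma)^{1/4}\qquad\mbox{for all }\bar\gamma\in\Gamma(\mu,\nu).
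\end{equation}
Moreover, let $\mu'$ and $\nu'$ be any probability measures on $X_0$ and $Y_0$, and let $\gamma'\in\Gamma(\mu',\nu')$ have deficit $\eps'$ for these marginals. Then
\begin{equation}\label{marginals}
W_1(\gamma,\gamma')\le C\big(W_1(\mu,\mu')+W_1(\nu,\nu')+\eps'\big)^{1/4}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma$ be any minimizer and put $\eps=\eps(\bar\gamma)$. Lemma \ref{errors} and Jensen's inequality give $\E s_i\le r^2+C\sqrt\eps$. Insert Corollary \ref{chain} into (\ref{average}), let $k\to\infty$, and take the supremum over $1$-Lipschitz $\varphi$. By Kantorovich--Rubinstein duality,
$$
W_1(\gamma,\bar\gamma)\le C\big(r+\sqrt\eps/r\big)\qquad(0<r\le r_0).
$$
Take $r$ to be a small multiple of $\eps^{1/4}$, or let $r\to0$ if $\eps=0$. This proves (\ref{coercive}) and recovers uniqueness.

Now put $\delta=W_1(\mu,\mu')+W_1(\nu,\nu')$. Gluing $\gamma'$ to optimal $W_1$ couplings of the marginals produces $\bar\gamma\in\Gamma(\mu,\nu)$ with $W_1(\bar\gamma,\gamma')\le\delta$. In the same way, $\gamma$ is within $\delta$ of a member of $\Gamma(\mu',\nu')$. Since $c$ is Lipschitz on $X_0\times Y_0$,
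$$
\int c\,d\bar\gamma\le\int c\,d\gamma'+C\delta\le\int c\,d\gamma+\eps'+2C\delta .
$$
Applying (\ref{coercive}) to $\bar\gamma$ and using $\delta\le C\delta^{1/4}$ gives (\ref{marginals}).
\end{proof}

In particular, (\ref{marginals}) applies when $\mu'$ and $\nu'$ are empirical measures and $\gamma'$ is an approximate solution of the resulting finite linear program.

Some nondegeneracy is needed. Take $c=-xf(y)$ on $\R\times\R$, with $f$ smooth, strictly increasing, and vanishing to infinite order at $0$. Between the uniform measures on $[0,1]$ and $[0,\ell]$, the decreasing coupling has deficit at most $f(\ell)$, while its distance from the optimal plan is of order $\ell$.

We close with two examples showing that the exponent is the best possible. In both, $c=|x-y|^2/2$, $Y=\R^{n+1}$, and $Y_0$ is the closed ball of radius $2$. The constants are independent of the small parameter $\ell$.

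\begin{example}[The exponent in (\ref{coercive}) is sharp]\rm
Let $X\subset\R^{n+1}$, $n\ge1$, be any smooth closed convex hypersurface with positive principal curvatures and outer unit normal $N$. Let $\mu$ be its normalized surface measure, and let $1/\ell$ be a large integer. Choose at least $\ell^{-n}/C$ points $z_j\in X$ such that, with $t_j(x)=(z_j-x)\cdot N(z_j)$, the caps $\{x\in X\mid t_j<\ell^2\}$ are at least $\ell$ apart. Divide each cap into rings
$$
R_{jk}=\{x\in X\mid k\ell^3\le t_j(x)<(k+1)\ell^3\},\qquad0\le k<1/\ell .
$$
Let $\gamma$ send $R_{jk}$ to $(1-k\ell)N(z_j)$, and the rest of $X$ to the origin. This map is the gradient of the convex function $\sum_jf(t_j)$, where $f$ is convex, vanishes on $[\ell^2,\infty)$, and has slope $-(1-k\ell)$ on $[k\ell^3,(k+1)\ell^3]$. So $\gamma$ is optimal.

Fix a unit tangent vector $\xi_j$ at $z_j$ and set $\chi(x)=(x-z_j)\cdot\xi_j$ on the $j$th cap. Extend $\chi$ to a $C$-Lipschitz function with $|\chi|\le C\ell$. For $k\ge1/(2\ell)$, the ring $R_{jk}$ has radius of order $\ell$ and width of order $\ell^2$. Hence each of the sets $R_{jk}^\pm=R_{jk}\cap\{\pm\chi\ge\ell/C\}$ has mass at least $\ell^{n+1}/C$.

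For every $j$ and every even $k\in[1/(2\ell),1/\ell-2]$, exchange the destinations of mass $\ell^{n+1}/C$ from $R^+_{jk}$ and the same mass from $R^-_{j,k+1}$. Call the result $\bar\gamma$. Exchanging the destinations of $x$ and $x'$ costs $\ell\,(t_j(x')-t_j(x))\le2\ell^4$, so $\eps(\bar\gamma)\le2\ell^4$. The total mass exchanged is at least $1/C$. Testing with the $C$-Lipschitz function $\chi(x)\cos(\pi(1-|y|)/\ell)$ gives $W_1(\gamma,\bar\gamma)\ge\ell/C$.
\end{example}

\begin{example}[The exponent in (\ref{marginals}) is sharp]\rm
Let $X$ be the unit sphere in $\R^{n+1}$, with $n\ge2$. We construct a source $\mu$, depending on $\ell$ but with density at most $C$, and two targets $\nu^\pm$ whose optimal plans $\gamma^\pm$ satisfy
$$
W_1(\nu^+,\nu^-)\le20\ell^4,\qquad W_1(\gamma^+,\gamma^-)\ge\ell/C .
$$

{\em The targets.} Use coordinates $x(\theta,\zeta)=(\varrho\cos\theta,\varrho\sin\theta,\zeta)$, where $\zeta\in\R^{n-1}$ and $\varrho=\sqrt{1-|\zeta|^2}$. Surface measure is $d\theta\,d\zeta$. Let $\zeta_j$ run over the points of $20\ell\Z^{n-1}$ with $|\zeta_j|\le1/4$. Put $\tau=\ell^2$ and $\theta_k=k\tau$ for $|k|\le m$, where $m$ is the largest integer with $m\tau\le\pi/2-2\ell$. Define
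$$
y_{jk}=\Lambda(\theta_k)\,x(\theta_k,\zeta_j),\qquad\Lambda(t)=1+10^{-3}\sin(t/\ell),\qquad b^\pm=(-1,\mp10\tau,0).
$$

Suppose $x=x(\theta,\zeta)$ with $|\theta|\le\pi/2$ and $|\zeta-\zeta_j|\le\ell$. Then $|y_{jk}|-x\cdot y_{jk}=F(\theta_k)$, where
$$
F(t)=\Lambda(t)\big[\varrho\varrho_j(1-\cos(\theta-t))+h\big],\qquad
h=\tfrac12\big(|\zeta-\zeta_j|^2+|\varrho-\varrho_j|^2\big)\le\tau .
$$
Direct differentiation gives, for $|t-\theta|\le10\ell$,
\begin{equation}\label{F}
\tfrac12\le\partial_t^2F\le2,\qquad\tfrac12\le-\partial_t\partial_\theta F\le2,\qquad
\big|\partial_tF|_{t=\theta}\big|\le10^{-3}\ell .
\end{equation}
Moreover, $F(t)\le6\tau$ if $|t-\theta|\le3\ell$. On the other hand, $|y_{j'k}|-x\cdot y_{j'k}\ge30\tau$ if $j'\ne j$ or $|\theta_k-\theta|>10\ell$.

{\em The source.} Fix a unit vector $e\in\R^{n-1}$. For $-m-1\le k\le m$, let $O_{jk}$ consist of the points with $|\zeta-\zeta_j-(-1)^k\ell e/2|\le\ell/4$ and
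$$
\begin{array}{ll}
-\pi/2\le\theta\le-\pi/2+\tau&\mbox{if }k=-m-1,\\[2pt]
|\theta-\theta_k|\le\ell,\quad|F(\theta_{k+1})-F(\theta_k)|\le\tau^2/8\qquad&\mbox{if }-m\le k<m,\\[2pt]
\pi/2-\tau\le\theta\le\pi/2&\mbox{if }k=m .
\end{array}
$$
By (\ref{F}), for each admissible $\zeta$ this is an interval of values of $\theta$ of length at least $\tau/8$. The second differences of $F(\theta_k)$ are at least $\tau^2/2$ near $\theta$, so the sets are disjoint. Let $\mu$ give them equal masses, spread uniformly. There are of order $\tau^{-1}\ell^{1-n}$ sets, so the density of $\mu$ is at most $C$.

{\em The plans.} Let $\gamma^+$ send $O_{jk}$ to $y_{jk}$, except that $O_{j,-m-1}$ goes to $b^+$. Let $\gamma^-$ send $O_{jk}$ to $y_{j,k+1}$, except that $O_{jm}$ goes to $b^-$. The two targets differ only in the position of an atom of mass $1/(2m+2)\le\tau$. Hence $W_1(\nu^+,\nu^-)\le20\tau^2$.

To check optimality, define
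$$
\Phi^\pm(x,y_{jk})=|y_{jk}|-x\cdot y_{jk}\pm\tau\theta_k/8,\qquad\Phi^\pm(x,b^\pm)=-x\cdot b^\pm .
$$
These differ from $c$ by a function of $x$ plus a function of $y$. So it suffices to show that $\gamma^\pm$ sends each $x$ to a minimizer of $\Phi^\pm(x,\cdot)$ on the support of $\nu^\pm$.

For $x\in O_{jk}$, the minimum over the atoms other than $b^\pm$ lies in $[-\tau,7\tau]$. It is therefore attained at some $y_{jk'}$ with $|\theta_{k'}-\theta|\le10\ell$, where (\ref{F}) applies. If $-m\le k<m$, the bound on second differences shows that $k'=k$ is a minimizer for $\Phi^+$, and $k'=k+1$ for $\Phi^-$. On $O_{jm}$ and $O_{j,-m-1}$ the minimizers are $k'=m$ and $k'=-m$ respectively, because $F$ decreases toward that end at rate at least $\ell/2$. Finally, $\Phi^\pm(x,b^\pm)$ is below $-\tau$ on the sets sent to $b^\pm$, and above $7\tau$ on all the others. Thus both plans are optimal.

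{\em Their distance.} At least half of the indices $k$ satisfy $|\cos(\theta_k/\ell)|\ge1/2$. For such $k$, the atom $y_{jk}$ is at distance at least $\ell/C$ from every other atom. Indeed, for $y_{jk'}$ with $0<|\theta_{k'}-\theta_k|\le\ell/4$ the norms differ by at least $10^{-3}\tau/(4\ell)$, and for the remaining atoms the directions differ by at least $\ell/C$. The plans $\gamma^+$ and $\gamma^-$ supply $y_{jk}$ from $O_{jk}$ and $O_{j,k-1}$, which are at least $\ell/2$ apart. So a fixed fraction of the mass of $\gamma^+$ lies at distance at least $\ell/C$ from the support of $\gamma^-$, as required.
\end{example}

Both examples use targets with $\dim Y=\dim X+1$. When $\dim Y\le\dim X$, as for transportation between two spheres, Theorem \ref{main} still applies, but we do not know the best exponent. We also leave open whether (\ref{marginals}) can be improved for exact minimizers when $X$ is a curve, or when the source density is smooth and positive.

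\end{document}
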